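\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{\,{:}#1{:}\,}
\newcommand{\pf}{\noindent{\bf Proof: }}

\begin{document}
\title{Optimal selection of wavelet coefficients for the Hermite processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hermite process of order $q\ge2$, with a fixed Hurst parameter $H$, is observed at $T$ equidistant times. We prove that every nonzero nonnegative quadratic form of the observations has relative $L^1$ fluctuations at least $c(H)\min(1,\eps)$, where $\eps=qT^{-(2-2H)/q}$. Once standardized, it can be asymptotically normal only if $\eps\to0$, and only at a rate slower than $\eps$. A wavelet variation built on separated blocks of coefficients shows that both restrictions are sharp, whether $q$ is fixed or grows. For the standardized variation built on equally spaced coefficients, as in the work of Loosveldt and Tudor, we give a necessary and sufficient condition for the Central Limit Theorem. As $q\to\infty$, the threshold for $\log T$ is $\frac{4-3\log3}{6(1-H)}q^2$ with equal spacing and $\frac{q\log q}{2(1-H)}$ with blocks.
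\end{abstract}

\section{Introduction}

The Hermite processes are the basic examples of self-similar processes with stationary increments beyond the Gaussian framework. They arise in the Non-Central Limit Theorem \cite{DM,Ta}. For an integer $q\ge1$ and $H\in(\frac12,1)$, the Hermite process of order $q$ and Hurst parameter $H$ is
\begin{equation}\label{def}
Z_t=c_{q,H}\,I_q\Big(\int_0^t\prod_{i=1}^q(u-y_i)_+^{-\frac12-\frac{1-H}{q}}\,du\Big),\qquad t\ge0,
\end{equation}
where $I_q$ is the multiple Wiener--It\^o integral and $\E[Z_1^2]=1$. It is the fractional Brownian motion if $q=1$ and the Rosenblatt process if $q=2$.

The parameter $H$ is usually estimated through a sum of squares of increments or of wavelet coefficients. For $q=1$, a suitable filter makes this sum asymptotically normal \cite{IL}. For $q\ge2$, the sum of $T$ consecutive squared increments has relative fluctuations of order $T^{-(2-2H)/q}$ and a Rosenblatt limit \cite{TV,CTV}. This limit persists for longer filters and for wavelets \cite{CTV2,BT,CRTT}.

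Ayache and Tudor \cite{AT} discovered that a Gaussian limit is restored by discarding most of the increments. Loosveldt and Tudor \cite{LT} obtained the same conclusion for wavelet coefficients, and the three authors recently treated weighted power variations \cite{ALT}. These works use the splitting method of \cite{A,DL}. They fix $q$ and keep $2^{[N^\gamma]}$ equally spaced terms out of $2^N$, with $\gamma<1$. Their conditions are sufficient ones, and the practical choice of the spacing is left open in \cite[Section 3.1]{LT}.

Our purpose is to find how far the selection of coefficients can go: which rate it can reach, how many coefficients it can keep, and how many observations it needs for a given order. We fix $H$, allow $q\ge2$ to be constant or to vary with $T$, and set
\begin{equation}\label{eps}
\eps(T)=q\,T^{-(2-2H)/q}.
\end{equation}
Suppose that $n$ coefficients are chosen deterministically among $T$, and that the sum of their squares, once standardized, is asymptotically normal. Let $s$ be its standard deviation divided by its mean. We prove that
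\begin{equation}\label{three}
\eps(T)\to0,\qquad s/\eps(T)\to\infty,\qquad (T/n)^{1/q}\to\infty.
\end{equation}
The first two restrictions hold in fact for all nonnegative quadratic forms of $Z_1,\dots,Z_T$, so no choice of filters or of nonnegative weights avoids them. Conversely, as soon as $\eps(T)\to0$, we construct a selection with a Gaussian limit for which the last two quantities in \eqref{three} diverge as slowly as one wishes. It consists of long blocks of consecutive coefficients.

We also characterize the Central Limit Theorem (CLT) for the standardized variation of $n$ coefficients with constant spacing $L$. It holds if and only if
\begin{equation}\label{AB}
\frac{\log n-\frac83q}{\sqrt q}\to+\infty
\qquad\text{and}\qquad
\frac{n\,q^3}{9^q\,(nL)^{4(1-H)/q}}\to0.
\end{equation}
For fixed $q$, equal spacing therefore comes arbitrarily close to the rate $\eps(T)$. For large $q$, it requires $\log T$ to be of order $q^2$, whereas blocks only require the order $q\log q$.

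Our lower bounds concern variations, and they are not minimax bounds for the estimation of $H$. To our knowledge, neither a bound valid for all nonnegative forms nor the dependence on $q$ was available. Two of the ingredients have classical relatives. Our decompositions of the underlying Gaussian field are modelled on those of log-correlated fields, see for instance \cite{BM}. The first condition in \eqref{AB} is a threshold of the kind known for sums of random exponentials \cite{BBM}, and the moment estimate behind it is a counterpart of Larsson-Cohn's estimate for Hermite polynomials \cite{LC}.

Section \ref{s:coef} introduces the coefficients and two decompositions. Section \ref{s:low} proves the lower bound, and Section \ref{s:block} shows that blocks attain it. Section \ref{s:eq} deals with equally spaced coefficients. In Section \ref{s:est}, we derive an asymptotically normal estimator of $H$ from the blocks. The Appendix gathers the standard facts on Wiener chaos that we use.

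\section{The wavelet coefficients and their squares}\label{s:coef}

Throughout, $H\in(\frac12,1)$ is fixed, $q\ge2$, and
\[
b=2-2H,\qquad \alpha=b/q,\qquad\text{so that } 2\alpha\le b<1.
\]
In limit statements, the integers $q,T,n,L,m$ depend on an index $N\to\infty$ which we omit. The positive constants $c,C$ may depend on $H$ and on the fixed objects $\psi,d,A$ introduced below. They never depend on $q$. We say that a sequence $Q$ of random variables \emph{satisfies the CLT} if $(Q-\E Q)/\sqrt{\Var Q}$ converges in law to $N(0,1)$.

Let $G$ be the centred generalized Gaussian field with covariance $|u-v|^{-\alpha}$. For bounded $f$ with compact support, put
\[
J(f)=\frac1{\sqrt{q!}}\int f(u)\wick{G(u)^q}du,\qquad
\cE(k,f)=\iint f(u)f(v)k(u-v)\,du\,dv.
\]
Formula \eqref{def} means that $\int f\,dZ=\sqrt{H(2H-1)}\,J(f)$.

If $\Psi$ is a wavelet supported in $[0,1]$ with one vanishing moment, its coefficient at scale $1/M$ and time $t$ is
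\begin{equation}\label{coef}
c_M(t)=M^{-1/2}\int\Psi(x)Z_{t+x/M}\,dx=M^{-1/2}\int\psi(M(u-t))\,dZ_u,
\end{equation}
where $\psi(u)=\int_u^\infty\Psi$. We take the last integral as the definition, and we only assume that $\psi$ has bounded variation, vanishes outside $[0,1]$ and is not a.e.\ zero. Increments are thus included. We normalize $\psi$ by $\cE(|\cdot|^{-b},\psi)=1$ and fix $d\ge2$. For $M=1,\dots,d$ and a finite set $\cS$ of nonnegative integers, let
\[
\psi_M=M^H\psi(M\,\cdot),\qquad F_M(t)=J(\psi_M(\cdot-t)),\qquad
S_M(\cS)=\frac1{|\cS|}\sum_{t\in\cS}F_M(t)^2.
\]
Then $F_M(t)$ is $c_M(t)$ divided by its standard deviation. We write $F=F_1(0)$ and $K_q=\E[F^4]-1$. This is the limiting variance in \cite[Theorem 1]{LT}.

We shall often use P\'olya's representation. Let $k$ be even, locally integrable, convex on $(0,\infty)$ and null at infinity. Then $k(t)=\int_0^\infty(r-|t|)_+k''(dr)$, and hence
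\begin{equation}\label{polya}
\cE(k,f)=\int_0^\infty\Lambda_f(r)\,k''(dr),\qquad
\Lambda_f(r)=\cE\big((r-|\cdot|)_+,f\big)=\int\Big(\int_x^{x+r}f\Big)^2dx.
\end{equation}
In particular, $k$ is a covariance. This applies to the positive integer powers of
\[
k_\tau(t)=(|t|^{-\alpha}-\tau^{-\alpha})_+,\qquad\tau>0.
\]
Our first decomposition isolates one Gaussian variable shared by all the coefficients. We denote by $h_j$ the orthonormal Hermite polynomials.

\begin{lemma}\label{l:mode}
Let $\tau>0$. One can realize $G$ on $[0,\tau]$ as $\tau^{-\alpha/2}\xi+Y$, where $\xi$ is standard normal and $Y$ is an independent Gaussian field with covariance $k_\tau$. For $f$ supported in $[0,\tau]$, we then have
\[
J(f)=\sum_{j=0}^qh_j(\xi)U_j(f),\qquad
\E[U_j(f)^2]=\binom qj\tau^{-\alpha j}\cE(k_\tau^{q-j},f),
\]
where $U_j(f)$ lies in the chaos of order $q-j$ of $Y$, and $k_\tau^0=1$.
\end{lemma}
\pf The two covariances agree on $[0,\tau]^2$. The binomial formula and the isometry \eqref{rules} give the result, with
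$U_j(f)=\big(\binom qj\tau^{-\alpha j}/(q-j)!\big)^{1/2}\int f\wick{Y^{q-j}}$. \qed

\medskip
The second decomposition is the chaos expansion of the squares. By the product formula,
\begin{equation}\label{square}
F_M(t)^2-1=\sum_{j=1}^q\Pi_j(w_{j,M},t),
\end{equation}
where
\begin{align*}
\Pi_j(w,t)&=\frac1{j!}\binom qj\int_{[0,1]^2}\wick{G(t+u)^jG(t+v)^j}w(du,dv),\\
w_{j,M}(du,dv)&=\psi_M(u)\psi_M(v)|u-v|^{-\alpha(q-j)}du\,dv.
\end{align*}
The signed measure $w_{j,M}$ has total variation at most $C$. Its total mass is
\[
a_jM^{-\alpha j},\qquad\text{where } a_j=\cE(|\cdot|^{-\alpha(q-j)},\psi).
\]
By \eqref{polya}, $a_1>0$ for each $q\ge2$. Since $a_1\to1$ as $q\to\infty$, we have $c\le a_1\le C$. We also need the uniform probability measure $w_\Delta$ on the diagonal of $[0,1]^2$, for which $\Pi_1(w_\Delta,t)=q\int_t^{t+1}\wick{G^2}$.

From now on, we fix $\eta\in(0,1)$ such that $\theta:=(1+\eta)b<1$.

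\begin{lemma}\label{l:cov}
Let $\cS$ consist of $n$ integers at mutual distances at least $L\ge1$, and assume that $\delta:=\eps(nL)\le9^{-1/\eta}$. Then
\begin{equation}\label{small}
9^q(nL)^{-\theta}\le81\,q^{-2}\delta^{2+2\eta}.
\end{equation}
Let $X(t)=\sum_{j=1}^q\Pi_j(w_j,t)$, where $w_j$ is a linear combination, with coefficients bounded by $C$, of $w_{j,1},\dots,w_{j,d}$ and, if $j=1$, of $w_\Delta$. If $\kappa_j$ is the total mass of $w_j$, then
\begin{equation}\label{cov}
\frac1{n^2}\sum_{\substack{t,t'\in\cS\\|t-t'|\ge2}}\big|\E[X(t)X(t')]\big|
\le C\sum_{j=1}^q\kappa_j^2\frac{(2\delta)^{2j}}{j!^2}+Cq^{-2}\delta^{2+2\eta}.
\end{equation}
In particular,
\begin{equation}\label{var}
\Var S_1(\cS)\le3K_q/n+C\delta^2.
\end{equation}
\end{lemma}
\pf Put $\tau=nL$. Since $\theta-2\alpha\ge\eta b=\eta\alpha q$ and $\tau^{-\alpha}=\delta/q$, we have $9^q\tau^{-\theta}\le\tau^{-2\alpha}(9\delta^\eta)^q$. This gives \eqref{small}, because $9\delta^\eta\le1$ and $q\ge2$.

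Let $r=|t-t'|\ge2$. The covariance of the Wick products in $\Pi_j(w_j,t)$ and $\Pi_j(w_j,t')$ is a sum over $(2j)!$ pairings. Each term lies between $(r+1)^{-2\alpha j}$ and $(r-1)^{-2\alpha j}$, and $2\alpha j\le2$. Hence
\[
\big|\E[\Pi_j(w_j,t)\Pi_j(w_j,t')]\big|\le\binom qj^2\binom{2j}jr^{-2\alpha j}\Big(\kappa_j^2+\frac Cr\Big).
\]
Different chaoses are orthogonal, and $\sum_j\binom qj^24^j\le(\sum_j\binom qj2^j)^2=9^q$. Therefore
\[
\big|\E[X(t)X(t')]\big|\le\sum_{j:\,2\alpha j\le\theta}\kappa_j^2\frac{(2q)^{2j}}{j!^2}r^{-2\alpha j}+C9^qr^{-\theta}.
\]
For $0\le x\le\theta$, we have
\[
\frac1{n^2}\sum_{t\ne t'}|t-t'|^{-x}\le\frac2n\sum_{i=1}^n(iL)^{-x}\le\frac{2\tau^{-x}}{1-\theta}.
\]
Together with \eqref{small}, this proves \eqref{cov}. For \eqref{var}, take $X(t)=F_1(t)^2-1$. There are at most $3n$ pairs with $|t-t'|\le1$, and each has covariance at most $K_q$. \qed

\section{A lower bound for all sums of squares}\label{s:low}

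Fix $A\ge4$. We call $f$ \emph{admissible on} $[0,T]$ if it is bounded, vanishes outside $[0,T]$ and satisfies
\begin{equation}\label{adm}
\|f(\cdot+x)-f\|_2^2\le A|x|\,\|f\|_2^2\qquad\text{for }|x|\le1.
\end{equation}
A function which is constant between consecutive integers satisfies \eqref{adm} with $A=4$. After diagonalization, every nonnegative quadratic form of $Z_1,\dots,Z_T$ is thus a finite sum $\sum_iJ(f_i)^2$ with admissible $f_i$. The translates of $\psi_1,\dots,\psi_d$ also satisfy \eqref{adm}, with $A$ depending only on $\psi$ and $d$.

Since $\Lambda_f(r)=\int(r-|x|)_+\langle f,f(\cdot+x)\rangle\,dx$, an admissible $f$ satisfies
\begin{equation}\label{Lam}
\Lambda_f(r)\le r^2\|f\|_2^2\ \text{ for all } r,\qquad
\Lambda_f(r)\ge\tfrac12r^2\|f\|_2^2\ \text{ for } r\le1/A.
\end{equation}
The next lemma says that no admissible filter can remove the term $j=1$ from Lemma \ref{l:mode}. It is false for $q=1$.

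\begin{lemma}\label{l:comp}
If $\eps(\tau)\le1$ and $f$ is admissible on $[0,\tau]$, then
\[
\cE(k_\tau^q,f)\le C\,\cE(k_\tau^{q-1},f),
\]
where $C$ depends only on $H$ and $A$.
\end{lemma}
\pf Note that $\tau>1$. Write $k=k_\tau$. On $(0,\tau)$, the second derivative of $k^j$ is
\[
\phi_j=jk^{j-1}k''+j(j-1)k^{j-2}(k')^2,\qquad k''(r)=\alpha(\alpha+1)r^{-\alpha-2}.
\]
The measure $(k^j)''$ has no atom at $\tau$ if $j\ge2$, and a positive one if $j=1$.

If $q\ge3$, a termwise comparison gives $\phi_q\le\frac q{q-2}k\phi_{q-1}\le3r^{-\alpha}\phi_{q-1}$. If $q=2$, the inequality $(k')^2\le r^{-\alpha}k''$ gives $\phi_2\le4r^{-\alpha}\phi_1$. In both cases, by \eqref{polya},
\[
\int_1^\tau\Lambda_f\,\phi_q\le4\,\cE(k^{q-1},f).
\]
On $(0,1)$, we have $1-1/q\le k(r)\le r^{-\alpha}$. It follows that
\[
\phi_q(r)\le b(b+1)r^{-b-2},\qquad
\phi_{q-1}(r)\ge(q-1)\alpha\Big(1-\frac1q\Big)^{q-2}r^{-2}\ge\frac b{2e}r^{-2}.
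\]
By \eqref{Lam} and \eqref{polya}, we obtain
\[
\int_0^1\Lambda_f\,\phi_q\le\frac2{1-b}\|f\|_2^2,\qquad
\cE(k^{q-1},f)\ge\frac b{4eA}\|f\|_2^2.
\]
Adding the contributions of $(0,1)$ and $(1,\tau)$ completes the proof. \qed

\medskip
Below, $d_W$ is the Wasserstein distance.

\begin{theorem}\label{t:low}
Let $q\ge2$, and let $Q=\sum_iJ(f_i)^2$ be a finite sum with $\E Q=1$, where the $f_i$ are deterministic and admissible on $[0,T]$.
\begin{enumerate}
\item There is $c>0$, depending only on $H$ and $A$, such that
\[
\E|Q-1|\ge c\min\big(1,\,qT^{-(2-2H)/q}\big).
\]
\item Consider a sequence of such sums and of numbers $s>0$. If $(Q-1)/s$ converges in law to $N(0,1)$, then $s\to0$ and $\eps(T)\to0$.
\item If this convergence holds for $d_W$, which is automatic when $s^2=\Var Q$, then $s/\eps(T)\to\infty$.
\end{enumerate}
\end{theorem}
\pf Apply Lemma \ref{l:mode} with $\tau=\max(T,q^{1/\alpha})$, so that $\eps(\tau)=\min(1,\eps(T))$. Set $p_j=\sum_i\E[U_j(f_i)^2]$. The orthogonality of the $U_j(f_i)$, $0\le j\le q$, and Lemma \ref{l:comp} give
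\begin{equation}\label{cond}
\E[Q\,|\,\xi]=\sum_{j=0}^qp_jh_j(\xi)^2,\qquad\sum_{j=0}^qp_j=1,\qquad p_1\ge c\,\eps(\tau)\,p_0.
\end{equation}
By Mehler's formula \eqref{mehler}, $\sum_jz^j\E[e^{-\xi^2/2}h_j(\xi)^2]=(2(1-z))^{-1/2}$. The $j$th coefficient of this series is $2^{-1/2}\binom{2j}j4^{-j}$, and $\binom{2j}j4^{-j}\le\frac12$ for $j\ge1$. Therefore
\begin{equation}\label{p0}
\E|Q-1|\ge\E\big[e^{-\xi^2/2}(1-Q)\big]
=\frac1{\sqrt2}\sum_{j=1}^qp_j\Big(1-\binom{2j}j4^{-j}\Big)\ge\frac{1-p_0}3.
\end{equation}
Either $p_0\le\frac12$, or $1-p_0\ge p_1\ge c\,\eps(\tau)/2$. This proves the first point.

Put $X=(Q-1)/s$. As $X\ge-1/s$, its convergence to $N(0,1)$ forces $s\to0$. Then $Q\to1$ in probability, and $\E|Q-1|=2\E(1-Q)_+\to0$ by bounded convergence. The first point yields $\eps(T)\to0$.

Assume now convergence for $d_W$. For large $N$, we have $\E|X|\le1$, so $1-p_0\le3s$ by \eqref{p0}. Since $h_1(x)=x$, we deduce from \eqref{cond} that, for large $N$,
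\[
\E[X\,|\,\xi]=\frac1s\sum_{j=1}^qp_j\big(h_j(\xi)^2-1\big)\ge\frac{p_1}s\,\xi^2-3,\qquad p_1\ge c\,\eps(T).
\]
Suppose that $p_1/s\ge\lambda>0$ along a subsequence. Jensen's inequality gives $\E(X-x)_+\ge\E(\lambda\xi^2-3-x)_+$. Passing to the limit, we find
\[
\E(\xi-x)_+\ge\mathbf P(\lambda\xi^2\ge x+4)\qquad\text{for every }x>0.
\]
The left side is at most $e^{-x^2/2}$, while the right side is $e^{-x/(2\lambda)+o(x)}$ as $x\to\infty$. This contradiction shows that $p_1/s\to0$, and so $\eps(T)/s\to0$. \qed

\begin{corollary}\label{c:low}
Let $q\ge2$ and $\cS\subset\{0,\dots,T-1\}$. If $S_1(\cS)$ satisfies the CLT, then \eqref{three} holds with $n=|\cS|$ and $s^2=\Var S_1(\cS)$.
\end{corollary}
\pf The first two assertions come from Theorem \ref{t:low}. If $(T/n)^{1/q}$ were bounded along a subsequence, we would have $\eps(n)\le C\eps(T)\to0$ along it. Since $K_q\le9^q$, the bounds \eqref{small} and \eqref{var} with $L=1$ would give $s\le C\eps(T)$. This contradicts the second assertion. \qed

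\section{The wavelet variation over blocks}\label{s:block}

We now show that Corollary \ref{c:low} cannot be improved. Each block contributes a Rosenblatt variable, and the Gaussian limit comes from averaging a slowly growing number of them.

\subsection{The contribution of one block}

Define the remainder
\[
X_M(t)=F_M(t)^2-1-qa_1M^{-\alpha}\int_t^{t+1}\wick{G(u)^2}du.
\]
The second estimate below, which gains a factor $q$, will serve in Section \ref{s:est}.

\begin{prop}\label{p:block}
Let $D\ge1$ be an integer such that $\delta:=\eps(D)\le9^{-1/\eta}$. For $M=1,\dots,d$,
\[
\Big\|\frac1D\sum_{t=0}^{D-1}X_M(t)\Big\|_2\le C\delta^{1+\eta},\qquad
\Big\|\frac1D\sum_{t=0}^{D-1}\big(X_M(t)-X_1(t)\big)\Big\|_2\le\frac Cq\,\delta^{1+\eta}.
\]
\end{prop}
\pf We square the norms and use Lemma \ref{l:cov} with $n=D$ and $L=1$. Hypercontractivity gives $\|X_M(t)\|_2\le C3^q$. By \eqref{small}, the pairs with $|t-t'|\le1$ thus contribute at most $C9^q/D\le Cq^{-2}\delta^{2+2\eta}$.

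For $X=X_M$, we have $\kappa_1=0$ and $|\kappa_j|\le C$, so the sum over $j$ in \eqref{cov} is at most $C\delta^4$. For $X=X_M-X_1$, we have $\kappa_1=0$ and $|\kappa_j|=|a_j|(1-M^{-\alpha j})\le Cj/q$ for $j\ge2$. The sum is then at most $Cq^{-2}\delta^4$. We conclude since $\eta<1$. \qed

\subsection{The Central Limit Theorem for the blocks}

Assume that $\eps(T)\to0$, and choose integers $m$ such that
\begin{equation}\label{m}
m\to\infty\qquad\text{and}\qquad e^{2m}\eps(T)\to0.
\end{equation}
We set $D=\lceil Te^{-qm}\rceil$, $P=\lfloor T/m\rfloor$ and
\[
\cB=\{iP+t:\ 0\le i<m,\ 0\le t<D\},\qquad
\sigma^2=\frac{2e^{2bm}\,T^{-2\alpha}}{m(1-\alpha)(1-2\alpha)},
\]
where $i$ and $t$ are integers. Given $q$, $T$ and $m$, the set $\cB$ does not involve $H$.

\begin{theorem}\label{t:block}
Let $q\ge2$ and assume \eqref{m}. For each $M=1,\dots,d$, the variation $S_M(\cB)$ satisfies the CLT, and $\sqrt{\Var S_M(\cB)}\sim qa_1M^{-\alpha}\sigma$. For large $N$, we have $\cB\subset\{0,\dots,T-1\}$ and
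\[
\sqrt{\Var S_M(\cB)}\le Ce^m\eps(T),\qquad(T/|\cB|)^{1/q}\le e^m.
\]
\end{theorem}
\pf We have $(Te^{-qm})^{-\alpha}=e^{bm}T^{-\alpha}\to0$. Hence $D\sim Te^{-qm}\to\infty$, $D^{-\alpha}\sim e^{bm}T^{-\alpha}$ and $D/P\to0$. For large $N$, the intervals $B_i=[iP,iP+D]$ therefore lie in $[0,T]$, and the distance from $B_i$ to $B_{i'}$ is at least $|i-i'|P/2$. Moreover, $|\cB|=mD\ge Te^{-qm}$.

Let $\mu$ be the uniform probability measure on $\bigcup_iB_i$, and let $R=\int\wick{G^2}d\mu$. For large $N$, we have $\delta=\eps(D)\le e^{-m}$, so
\[
q^{-1}\delta^{1+\eta}=\delta^\eta D^{-\alpha}\le C\sqrt m\,e^{-\eta m}\sigma=o(\sigma).
\]
Proposition \ref{p:block}, stationarity and the triangle inequality over the blocks give, with errors measured in $L^2(\Omega)$,
\begin{align}
S_M(\cB)-1&=qa_1M^{-\alpha}R+o(q\sigma),\label{e1}\\
S_M(\cB)-S_1(\cB)&=qa_1(M^{-\alpha}-1)R+o(\sigma).\label{e2}
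\end{align}
Separating the pairs of points which belong to the same block, we get
\[
\Var R=2\iint|u-v|^{-2\alpha}\mu(du)\mu(dv)
=\frac{2D^{-2\alpha}}{m(1-\alpha)(1-2\alpha)}+O(T^{-2\alpha})\sim\sigma^2.
\]
The variable $R$ has the law of $\sum_i\lambda_i(\xi_i^2-1)$, where the $\xi_i$ are independent standard normal variables and the $\lambda_i$ are the eigenvalues of the kernel $|u-v|^{-\alpha}$ on $L^2(\mu)$. By Schur's test,
\[
\max_i|\lambda_i|\le\sup_{u\in\bigcup_iB_i}\int|u-v|^{-\alpha}\mu(dv)
\le C\Big(\frac{D^{-\alpha}}m+T^{-\alpha}\Big)=o(\sigma).
\]
Lyapunov's theorem now shows that $R/\sigma$ converges in law to $N(0,1)$. The conclusion follows from \eqref{e1}, as $c\le a_1M^{-\alpha}\le C$. \qed

\medskip
Thus a selection satisfying the CLT exists if and only if $\eps(T)\to0$, that is, if and only if
\begin{equation}\label{thr1}
\frac1q\Big(\log T-\frac{q\log q}{2(1-H)}\Big)\to+\infty.
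\end{equation}
Since $m$ may grow arbitrarily slowly, the other two conditions in \eqref{three} are sharp as well. For fixed $q$, the proportion of coefficients that are kept must tend to zero, but it can do so arbitrarily slowly.

\section{The variation over equally spaced coefficients}\label{s:eq}

For integers $n,L\ge1$, let
\[
V=\frac1{\sqrt n}\sum_{\ell=0}^{n-1}\big(F_1(\ell L)^2-1\big).
\]
By self-similarity and stationarity, the modified wavelet variation $V_{N,1}$ of \cite{LT} has the law of $V$ with $n=2^{[N^\gamma]}$ and $L=2^{[N^\beta]}$, for large $N$. The other scales are obtained by replacing $\psi$ with $\psi_M$. We shall compare $V$ with the sum $V^*$ defined in the same way from $n$ independent copies of $F$.

\subsection{The moments of one coefficient}

\begin{prop}\label{p:mom}
For all $q\ge2$ and $p\in[3,5]$,
\[
c\,q^{-1/4}(p-1)^{q/2}\le\|F\|_p\le C\,q^{-1/4}(p-1)^{q/2}.
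\]
In particular, $c\,9^q/q\le K_q\le C\,9^q/q$. Moreover, $\E[J(|\psi|)^4]\le CK_q$.
\end{prop}
\pf We start with $h_j(\xi)$, $j\ge1$. The bound we need is contained in \cite{LC} for fixed $p$, and we check it uniformly in $p$. For $\zeta=\sqrt{j/(p-1)}\,e^{i\vartheta}$,
\[
\big\|e^{\zeta\xi-\zeta^2/2}\big\|_p=\exp\Big(\frac j2-\frac{j(p-2)}{2(p-1)}\sin^2\vartheta\Big)
\le\exp\Big(\frac j2-\frac j4\sin^2\vartheta\Big).
\]
Apply Cauchy's formula to the generating function in \eqref{mehler}, and then Minkowski's inequality and Stirling's formula. This gives
\[
\|h_j(\xi)\|_p\le C\sqrt{j!}\,\Big(\frac{e(p-1)}j\Big)^{j/2}j^{-1/2}\le C(1+j)^{-1/4}(p-1)^{j/2}.
\]
The last bound also holds for $j=0$.

We use Lemma \ref{l:mode} with $\tau=1$ and $f\in\{\psi,|\psi|\}$. Fix $z\in(1,1/b)$. For $0<|t|\le1$, Bernoulli's inequality gives $1+zk_1(t)\le|t|^{-\alpha z}$. Hence
\[
\sum_{i=0}^qz^i\,\E[U_{q-i}(f)^2]=\cE\big((1+zk_1)^q,f\big)\le\cE(|\cdot|^{-bz},|\psi|)\le C.
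\]
By independence and hypercontractivity,
\[
\|J(f)\|_p\le\sum_{i=0}^q\|h_{q-i}(\xi)\|_p\|U_{q-i}(f)\|_p
\le C(p-1)^{q/2}\sum_{i=0}^q\frac{z^{-i/2}}{(1+q-i)^{1/4}}.
\]
The last sum is at most $Cq^{-1/4}$, since $q\le(1+i)(1+q-i)$. This proves the upper bound for both choices of $f$.

For the lower bound, take $y\in\R$ and put $\chi=\xi+y\int\psi Y$. Its variance is $v=1+y^2\cE(k_1,\psi)$, and its covariance with $G(u)$ is $1+y(k_1*\psi)(u)$ for $u\in[0,1]$. By \eqref{shift},
\[
\E\big[Fe^{x\chi/\sqrt v-x^2/2}\big]=\frac{x^q}{\sqrt{q!}}\,\Gamma_q,\qquad
\Gamma_q=v^{-q/2}\int\psi\,(1+y\,k_1*\psi)^q.
\]
As $q\to\infty$, the function $qk_1$ converges in $L^1(\R)$ to $k_*(t)=b\log_+(1/|t|)$. Thus $qk_1*\psi\to k_**\psi$ uniformly, and
\[
\Gamma_q\longrightarrow e^{-y^2\cE(k_*,\psi)/2}\int\psi\,e^{y\,k_**\psi}.
\]
The derivative of the last integral at $y=0$ is $\cE(k_*,\psi)$, which is positive by \eqref{polya} and \eqref{Lam}. We may therefore fix $y$ so that the limit is nonzero.

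In $L^{p/(p-1)}(\Omega)$, the variable $e^{x\chi/\sqrt v-x^2/2}$ has norm $e^{x^2/(2(p-1))}$. H\"older's inequality with $x^2=q(p-1)$ yields, for large $q$,
\[
\|F\|_p\ge|\Gamma_q|\,\frac{(q/e)^{q/2}}{\sqrt{q!}}\,(p-1)^{q/2}\ge c\,q^{-1/4}(p-1)^{q/2}.
\]
The finitely many remaining orders are covered by $\|F\|_p\ge1$. The last two assertions follow, because $\E[F^4]\ge3$ gives $K_q\ge\frac23\E[F^4]$. \qed

\begin{prop}\label{p:iid}
Assume that $n\to\infty$. Then $V^*/\sqrt{K_q}$ converges in law to $N(0,1)$ if and only if $\omega_n:=(\log n-\frac83q)/\sqrt q\to+\infty$.
\end{prop}
\pf Let $\mathbf P'$ be the probability measure with density $F^4/\E[F^4]$, and let
\[
\Xi=\frac{\log F^2-q(\log3+\frac43)}{\sqrt q}.
\]
The function $g(p)=\frac p2\log(p-1)$ satisfies $2g'(4)=\log3+\frac43$ and $g''(4)=\frac19$. By Proposition \ref{p:mom}, $\E|F|^p$ is within constant factors of $q^{-p/4}e^{qg(p)}$ for $p\in[3,5]$. Taking $p=4+2x/\sqrt q$ and expanding $g$, we obtain, for every $x\in\R$,
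\begin{equation}\label{mgf}
c\,e^{2x^2/9}\le\liminf_{q\to\infty}\E'[e^{x\Xi}]\le\limsup_{q\to\infty}\E'[e^{x\Xi}]\le C\,e^{2x^2/9}.
\end{equation}
Here $c$ and $C$ do not depend on $x$. With $x=\pm1$, this shows that the laws of $\Xi$ under $\mathbf P'$, $q\ge2$, form a tight family. Next, for $x>0$ and $y\in\R$,
\[
\E'[e^{x\Xi}]\le e^{xy}+\E'[e^{2x\Xi}]^{1/2}\,\mathbf P'(\Xi>y)^{1/2}.
\]
Choosing $x$ such that $ce^{2x^2/9}>e^{xy}$, we deduce from \eqref{mgf} that
\begin{equation}\label{tail}
\liminf_{q\to\infty}\mathbf P'(\Xi>y)>0\qquad\text{for every }y\in\R.
\end{equation}

By the Lindeberg--Feller theorem, the convergence of $V^*/\sqrt{K_q}$ is equivalent to Lindeberg's condition. Since $nK_q\to\infty$ and $K_q$ is comparable to $\E[F^4]$, this condition amounts to
\[
\mathbf P'\big(F^2>\lambda\sqrt{nK_q}\big)\to0\qquad\text{for every }\lambda>0.
\]
We have $\log K_q=q\log9-\log q+O(1)$. For fixed $\lambda$, the event above is thus $\{\Xi>\omega_n/2+O(1)\}$. If $\omega_n\to+\infty$, its probability tends to zero by tightness. Otherwise, $\omega_n$ is bounded above along a subsequence. Then $q\to\infty$ along it, because $n\to\infty$, and \eqref{tail} shows that Lindeberg's condition fails. \qed

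\subsection{The comparison with independent coefficients}

We follow the splitting idea of \cite{A,AT,LT}. Two changes are needed to reach the threshold: the error is measured against $K_q$, and the remainders are summed through their covariances.

\begin{prop}\label{p:split}
Assume that
\begin{equation}\label{hyp}
n/K_q\to\infty\qquad\text{and}\qquad n\,\eps(nL)^2/K_q\to0.
\end{equation}
Then $\Var V\sim K_q$ and $d_W\big(V/\sqrt{K_q},V^*/\sqrt{K_q}\big)\to0$.
\end{prop}
\pf Since $K_q^{2\alpha}\le81$, we have
\[
\eps(L)^2=\frac{n\,\eps(nL)^2}{K_q}\Big(\frac{K_q}n\Big)^{1-2\alpha}K_q^{2\alpha}\to0.
\]
In particular, $L\to\infty$. Write $k(t)=|t|^{-\alpha}$ and
\[
\tilde k(t)=\alpha(\alpha+1)\int_0^{L-1}(r-|t|)_+\,r^{-\alpha-2}dr.
\]
By \eqref{polya}, both $\tilde k$ and $k-\tilde k$ are covariances, and $0\le k-\tilde k\le CL^{-\alpha}$. We realize $G$ as the sum of independent fields $\tilde G$ and $\check G$ with these two covariances. Let $\tilde F(t)$ be defined as $F_1(t)$, with $\tilde G$ in place of $G$. Since $\tilde k$ vanishes outside $[-(L-1),L-1]$, the variables $\tilde F(\ell L)$ are independent and identically distributed. Moreover, $\tilde F(\ell L)$ is independent of $F_1(\ell'L)$ when $\ell\ne\ell'$.

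On $[-1,1]$, we have $k\ge1$, so $(1-CL^{-\alpha})k\le\tilde k\le k$. The diagram formula writes $\E[F^4]$ as a sum of integrals of $\psi^{\otimes4}$ against products of $2q$ factors $k$. The moments $\E[F^2\tilde F(0)^2]$ and $\E[\tilde F(0)^4]$ are given by the same sum, with some or all of these factors replaced by $\tilde k$. Each of them thus differs from $\E[F^4]$ by at most $CqL^{-\alpha}\E[J(|\psi|)^4]$. Setting $W_\ell=F_1(\ell L)^2-\tilde F(\ell L)^2$, we get from Proposition \ref{p:mom}
\begin{equation}\label{W}
\E[W_\ell^2]\le C\eps(L)K_q=o(K_q).
\end{equation}

For $\ell\ne\ell'$, the independence properties above show that $W_\ell$ and $W_{\ell'}$ have the same covariance as $F_1(\ell L)^2$ and $F_1(\ell'L)^2$. Let $\tilde V=n^{-1/2}\sum_\ell(\tilde F(\ell L)^2-\E[\tilde F(0)^2])$. By \eqref{W} and \eqref{cov},
\[
\E[(V-\tilde V)^2]\le C\eps(L)K_q+Cn\,\eps(nL)^2=o(K_q).
\]
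Finally, $n$ independent copies of the pair $(F,\tilde F(0))$ provide a coupling of $V^*$ and $\tilde V$ whose mean square error is at most $\E[W_0^2]=o(K_q)$. As $\Var V^*=K_q$, both conclusions follow. \qed

\subsection{The exact range of the Central Limit Theorem}

\begin{theorem}\label{t:eq}
For any sequences of integers $q\ge2$, $n\ge1$ and $L\ge1$, the following are equivalent.
\begin{enumerate}
\item $V/\sqrt{K_q}$ converges in law to $N(0,1)$.
\item $V/\sqrt{\Var V}$ converges in law to $N(0,1)$.
\item The two conditions \eqref{AB} hold.
\end{enumerate}
In this case, both convergences also hold for $d_W$.
\end{theorem}
\pf By Proposition \ref{p:mom}, the second condition in \eqref{AB} is equivalent to the second condition in \eqref{hyp}. Under \eqref{hyp}, Propositions \ref{p:iid} and \ref{p:split} show that the three assertions are equivalent. They also show that the second moments are bounded, which gives the convergence for $d_W$. It remains to prove that each assertion implies \eqref{hyp}.

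For the third one, this follows from $K_q\le9^q$ and $\frac83>\log9$.

For the other two, put $Q=1+V/\sqrt n$ and $\eps=\eps(nL)$. Theorem \ref{t:low} applies with $T=nL$ and gives $\eps\to0$. By \eqref{var} and the nonnegative correlation of the squares (see the Appendix), we have for large $N$
\begin{equation}\label{two}
K_q/n\le\Var Q\le3K_q/n+C\eps^2.
\end{equation}
Under the second assertion, Theorem \ref{t:low} gives $\Var Q\to0$ and $\eps^2=o(\Var Q)$. Then \eqref{two} yields \eqref{hyp}.

Under the first assertion, take $s^2=K_q/n$. Theorem \ref{t:low} gives $s\to0$. Suppose that $\eps/s\to\infty$ along a subsequence. Then $(Q-1)/\eps$ tends to zero in probability and is bounded in $L^2(\Omega)$ by \eqref{two}. Hence it tends to zero in $L^1(\Omega)$, contrary to the first point of Theorem \ref{t:low}. So $\eps/s$ is bounded. By \eqref{two}, $(Q-1)/s$ is then bounded in $L^2(\Omega)$ and converges for $d_W$. The third point of Theorem \ref{t:low} gives $\eps/s\to0$, which completes the proof of \eqref{hyp}. \qed

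\medskip
For fixed $q$ and $T=nL$, the conditions reduce to $n\to\infty$ and $n=o(T^{4(1-H)/q})$. For growing $q$, they lead to the following threshold, to be compared with \eqref{thr1}.

\begin{corollary}\label{c:eq}
Let $q\ge2$ and $T$ be given sequences. There exist $n,L$ with $nL\le T$ for which $V$ satisfies the CLT if and only if
\begin{equation}\label{thr2}
\frac1{q^{3/2}}\Big(\log T-\frac{4-3\log3}{6(1-H)}\,q^2\Big)\to+\infty.
\end{equation}
\end{corollary}
\pf Define $\omega$ by $2\alpha\log T=(\frac83-\log9)q+\omega\sqrt q$. Condition \eqref{thr2} means that $\omega\to+\infty$. The logarithm of the second quantity in \eqref{AB} is
\[
\sqrt q\,(\omega_n-\omega)+3\log q+2\alpha\log\frac T{nL}.
\]
If \eqref{AB} holds and $nL\le T$, then $\omega\ge\omega_n$ for large $N$, so $\omega\to+\infty$.

Conversely, if $\omega\to+\infty$, take $n=\lceil\exp(\frac83q+\frac12\omega\sqrt q)\rceil$ and $L=\lfloor T/n\rfloor$. For large $N$, we have $\log n\le b\log T+q\log9+1$. As $q=o(\log T)$, this gives $n\le T$ and $T/2\le nL\le T$. Since $\omega_n=\omega/2+o(1)$, both conditions \eqref{AB} hold. \qed

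\medskip
Theorem \ref{t:eq} also describes the role of the parameters $\beta$ and $\gamma$ of \cite{LT}.

\begin{corollary}
Let $n=2^{[N^\gamma]}$ and $L=2^{[N^\beta]}$, with $0<\gamma<\beta<1$ and $\beta\ne2\gamma$. Put
\[
q_N^*=4(1-H)N^{\beta-\gamma}\ \text{ if }\beta<2\gamma,\qquad
q_N^*=\tfrac38(\log2)N^\gamma\ \text{ if }\beta>2\gamma.
\]
For orders $q\ge2$, the variation $V$ satisfies the CLT if $\limsup q/q_N^*<1$, and does not if $\liminf q/q_N^*>1$.
\end{corollary}
\pf The first condition in \eqref{AB} holds if $\limsup q/\log n<\frac38$, and it requires $q\le\frac38\log n$ for large $N$. In this range, the logarithm of the second quantity in \eqref{AB}, divided by $\log n$, equals
\[
1-\frac{q\log9}{\log n}-(1+o(1))\frac{4(1-H)N^{\beta-\gamma}}q+o(1).
\]
If $\beta>2\gamma$, it tends to $-\infty$, so only the first condition matters. Let $\beta<2\gamma$, so that $q_N^*=o(\log n)$. If $\limsup q/q_N^*<1$, the expression has a negative upper limit. Now fix $\lambda>1$. On the interval $[\lambda q_N^*,\frac38\log n]$, the convex function $q\mapsto q\log9/\log n+q_N^*/q$ is at most $\max(1/\lambda,\frac38\log9)+o(1)$. This maximum is less than $1$, so the second condition fails there. \qed

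\section{Estimation of the Hurst parameter from blocks}\label{s:est}

We use the same log-regression over scales as \cite{BT,LT}. Let $\pi_1,\dots,\pi_d$ be the least squares weights for the slope against $\log M$. They are increasing in $M$ and satisfy $\sum_M\pi_M=0$ and $\sum_M\pi_M\log M=1$. With the coefficients \eqref{coef}, we set
\[
\widehat H=-\frac12-\frac12\sum_{M=1}^d\pi_M\log\Big(\sum_{t\in\cB}c_M(t)^2\Big),\qquad
g_q=-\frac{qa_1}2\sum_{M=1}^d\pi_MM^{-\alpha}.
\]
The estimator does not depend on the normalization of $\psi$. Since $M^{-\alpha}$ is decreasing in $M$, we have $g_q>0$. Also, $g_q\to1-H$ as $q\to\infty$. Hence $c\le g_q\le C$.

\begin{theorem}
Let $q\ge2$ and assume \eqref{m}. Then $(\widehat H-H)/(g_q\sigma)$ converges in law to $N(0,1)$, and $g_q\sigma\le Ce^mT^{-(2-2H)/q}$.
\end{theorem}
\pf We have $c_M(t)^2=H(2H-1)M^{-2H-1}F_M(t)^2$. Therefore
\[
\widehat H-H=-\frac12\sum_{M=1}^d\pi_M\log\Big(1+\frac{S_M(\cB)-S_1(\cB)}{S_1(\cB)}\Big).
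\]
As $q\sigma\to0$, \eqref{e1} shows that $S_1(\cB)\to1$ in probability. As $q(1-M^{-\alpha})\le C$, \eqref{e2} shows that $(S_M(\cB)-S_1(\cB))/\sigma$ is bounded in $L^2(\Omega)$. We may thus linearize the logarithms, and \eqref{e2} gives
\[
(\widehat H-H-g_qR)/\sigma\to0\qquad\text{in probability}.
\]
The proof of Theorem \ref{t:block} shows that $R/\sigma$ converges in law to $N(0,1)$. The bound on $g_q\sigma$ follows from the definition of $\sigma$. \qed

\medskip
For fixed $q$ and $T=2^N$, the error is $2^{-N(2-2H)/q}$ up to a factor which diverges as slowly as one wishes. The error in \cite{LT} is of order $2^{-N^\gamma/2}$.

\section{Appendix}

Unless another source is given, the following facts can be found in \cite{J,NP}.

Let $G$ be a centred generalized Gaussian field on a bounded interval, with a covariance $k(u-v)$ which is continuous off the diagonal and $O(|u-v|^{-\alpha})$. For bounded $f$ and $j\le q$, the integral $\int f\wick{G^j}$ is the $L^2$ limit of the same expression with $G$ replaced by its averages over the cells of a regular partition. The limit exists because $\alpha q<1$. It belongs to the $j$th Wiener chaos and only depends on the restriction of $G$ to an interval supporting $f$. The usual rules of Wick calculus pass to this limit. If $G'$ is an independent field of the same kind, then
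\begin{equation}\label{rules}
\E\Big[\Big(\int f\wick{G^j}\Big)^2\Big]=j!\,\cE(k^j,f),\qquad
\wick{(G+G')^q}=\sum_{j=0}^q\binom qj\wick{G^j}\wick{G'^{\,q-j}}.
\end{equation}
If $\chi$ is centred and jointly Gaussian with $G$, then
\begin{equation}\label{shift}
\E\Big[e^{\chi-\E[\chi^2]/2}\int f\wick{G^q}\Big]=\int f(u)\,\E[G(u)\chi]^q\,du.
\end{equation}
The diagram formula states that the expectation of a product of Wick monomials is a sum of products of covariances. The sum runs over the pairings of all the Gaussian factors which join no two factors of the same monomial. The product formula used in \eqref{square} is
\[
\wick{G(u)^q}\wick{G(v)^q}=\sum_{j=0}^q\binom qj^2(q-j)!\,k(u-v)^{q-j}\wick{G(u)^jG(v)^j}.
\]

If $X$ belongs to the $j$th chaos, $j\ge1$, then $\|X\|_p\le(p-1)^{j/2}\|X\|_2$ for $p\ge2$ (hypercontractivity), and $\E[X^4]\ge3\E[X^2]^2$. The squares of two multiple Wiener--It\^o integrals are nonnegatively correlated, see \cite{NR}.

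The orthonormal Hermite polynomials satisfy, for $\zeta\in\mathbb C$ and $0\le z<1$,
\begin{equation}\label{mehler}
\sum_{j\ge0}\frac{\zeta^jh_j(x)}{\sqrt{j!}}=e^{\zeta x-\zeta^2/2},\qquad
\sum_{j\ge0}z^jh_j(x)^2=\frac{e^{x^2z/(1+z)}}{\sqrt{1-z^2}}.
\end{equation}

Finally, $d_W(X,X')$ is the supremum of $|\E\varphi(X)-\E\varphi(X')|$ over the $1$-Lipschitz functions $\varphi$. Convergence for $d_W$ is equivalent to convergence in law together with uniform integrability.

\end{document}
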